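# The Coarsening Operator: A Short Proof by Conditional Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated class probabilities are often converted to hard labels before they enter a regression. Kurbucz (2026c) showed that the partialled-out estimator then converges to $\mathcal A_h\tau$, where $\tau$ is the vector of latent-class effects and $\mathcal A_h$ depends only on the coarsening, the score and the controls. The existing proof, and those of its binary precursors, first derive a formula for the outcome residual. We show that no such formula is needed. Given the controls, the label has the same covariance with the outcome, with the latent-class effect, and with that effect's calibrated prediction. These two equalities, one for each modeling assumption, identify the limit. We also prove the convergence of the feasible estimator, which the original argument takes for granted. The proof covers every coarsening, needs only two moments of the outcome, and allows a misspecified outcome regression. The loss of all coverage under a fixed bias follows without a central limit theorem.

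**MSC2020 subject classifications:** Primary 62G20; secondary 62J20.

## 1 Introduction

An analyst wants to compare an outcome $Y$ across classes while holding controls $X$ fixed. The membership vector $g$ is missing, and a classifier supplies a probability vector $p$ in its place. The analyst often reduces $p$ to a label $h$, such as the most probable class, and regresses on the label. What does that regression estimate?

The main theorem of Kurbucz (2026c, Theorem 7) gives the answer. Let $a_h$, $a$ and $R$ be the residuals of $h$, $p$ and $Y$ from their conditional means given $X$. Under a structural mean restriction and conditional calibration, the estimator converges to
$$
\mathcal A_h\tau,\qquad \mathcal A_h=\mathbb E[a_ha_h^\top]^{-1}\,\mathbb E[a_ha^\top].
$$

Existing arguments work on the outcome side of the moment $\mathbb E[a_hR]$. They solve for $\mathbb E[Y\mid X]$, subtract it to obtain a formula for $R$, and substitute that formula into the moment. We instead read the moment as an average conditional covariance and use
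$$
\operatorname{Cov}(h,Y\mid X)\;=\;\operatorname{Cov}(h,g\mid X)\,\tau\;=\;\operatorname{Cov}(h,p\mid X)\,\tau. \tag{1}
$$
The first equality comes from the structural mean and the second from calibration. Averaging over $X$ gives $\mathbb E[a_hR]=\mathbb E[a_ha^\top]\tau$, which is the theorem at the population level. A conditional covariance ignores functions of $X$, so none of them has to be computed.

The closest earlier proofs are Kurbucz's. The multiclass proof rests on a residual decomposition (Kurbucz, 2026c, Lemma 1). Kurbucz (2026b, Theorem 1) treats binary thresholding with known nuisance functions through the scalar form of that lemma. It already uses the orthogonality of the label residual to functions of $X$, after the lemma has been substituted. Kurbucz (2026a, Proposition A.1) handles a symmetric binary case by deducing $\mathbb E[R\mid p,X]=\tau a$ from the same lemma. Section 3 compares these routes with (1).

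The ingredients of (1) are classical. Its first equality is the mechanism behind the specification-error formulas of Cochran (1938) and Theil (1957). Versions for misclassified regressors appear in Aigner (1973) and Xin et al. (2026, equation 8). Its second equality is the Berkson property that underlies regression calibration (Berkson, 1950; Carroll et al., 2006). Partialling out goes back to Frisch and Waugh (1933) and Robinson (1988), and reading a regression stratum by stratum is familiar from Angrist (1998). Elzayn et al. (2023) use conditional covariances to study regression on an uncoarsened binary score. Our contribution is to combine these ideas so that the residual decomposition drops out.

Section 2 fixes the model and the estimator. Section 3 states the theorem and compares the proofs. Section 4 treats coverage, and Section 5 delimits the claims. Complete proofs are in the supplement.

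## 2 Model and Assumptions

We use the setting and notation of Kurbucz (2026c). The data are i.i.d. copies of $(Y,X,p)$, with $Y$ real, $X\in\mathcal X$ and $p\in\Delta_K=\{q\in[0,1]^K:\mathbf 1^\top q\le1\}$. The latent class is $G\in\{1,\dots,K+1\}$, and $g_k=\mathbf 1\{G=k\}$ for $k\le K$.

A *coarsening* is any measurable $h=h(p,X)$ with values in $\Delta_K$. Argmax labels, thresholded labels and $p$ itself are examples. Put
$$
m(X)=\mathbb E[Y\mid X],\qquad r(X)=\mathbb E[p\mid X],\qquad r_h(X)=\mathbb E[h\mid X],
$$
and let $R=Y-m(X)$, $a=p-r(X)$ and $a_h=h-r_h(X)$.

Write $\mathbb E_n$ for the sample mean, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|_n^2=\mathbb E_n|V|^2$. Fitted values $\hat m$ and $\hat r_h$ give residuals $\hat R=Y-\hat m$ and $\hat a_h=h-\hat r_h$. The estimator solves $\mathbb E_n[\hat a_h(\hat R-\hat a_h^\top\hat\tau_h)]=0$, so that
$$
\hat\tau_h=\widehat D_h^{-1}\,\mathbb E_n[\hat a_h\hat R],\qquad \widehat D_h=\mathbb E_n[\hat a_h\hat a_h^\top], \tag{2}
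$$
whenever $\widehat D_h$ is invertible.

**Assumption 1** (Structural mean). For some measurable $\mu$ and some $\tau\in\mathbb R^K$, $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau^\top g$.

**Assumption 2** (Calibration). The score satisfies $\mathbb E[g\mid p,X]=p$.

**Assumption 3** (Second moment). $\mathbb E[Y^2]<\infty$.

**Assumption 4** (First stage). $\|\hat r_h-r_h\|_n\xrightarrow{p}0$, and $\|\hat m-\bar m\|_n\xrightarrow{p}0$ for some square-integrable function $\bar m(X)$.

Assumptions 1 and 2 are those of the original theorem, and Assumption 3 weakens its fourth-moment condition. Since $g$ is bounded, $\mu(X)$ is integrable.

Assumption 4 makes explicit a requirement that the original statement leaves implicit, and weakens it by allowing $\bar m\ne m$. It holds with $\bar m=m$ for known nuisance functions. It also holds for cross-fitted estimators (Chernozhukov et al., 2018) that are $L_2$-consistent at any rate, as Section S2 verifies. Some condition of this kind is necessary. If $\hat m=m$ and $\hat r_h=r_h+c$ for a constant vector $c$, the limit of $\widehat D_h$ gains the term $cc^\top$ while that of the numerator in (2) is unchanged.

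## 3 The Limit of the Coarsened Regression

### 3.1 The operator

**Theorem 1** (Coarsening operator; Kurbucz, 2026c). *Let Assumptions 1–4 hold, and let $h$ be any coarsening for which $D_h=\mathbb E[a_ha_h^\top]$ is invertible. Then*
$$
\hat\tau_h\xrightarrow{p}\mathcal A_h\tau,\qquad \mathcal A_h=D_h^{-1}C_h,\qquad C_h=\mathbb E[a_ha^\top].
$$

The proof (Section S1) consists of (1) and the law of large numbers for one Gram matrix. It needs no rank condition on $\mathbb E[aa^\top]$. Splitting $a=a_h+(a-a_h)$ gives the equivalent form $\mathcal A_h=I+D_h^{-1}\mathbb E[a_h(a-a_h)^\top]$.

Identity (1) also explains the shape of the operator. The label acts as an instrument for membership, so its reduced-form coefficient is a first-stage matrix times $\tau$. Calibration allows that first stage to be computed with $p$ in place of $g$. The first-stage matrix is $\mathcal A_h$.

### 3.2 Comparison with the earlier routes

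The original proof begins by asserting $\hat\tau_h\xrightarrow{p}D_h^{-1}\mathbb E[a_hR]$. The part to compare is therefore the derivation of $\mathbb E[a_hR]=C_h\tau$. Table 1 lists what each route establishes on the way. Its second row is the shortest alternative we could assemble from the earlier papers, using equation (5) and the conditional moment restriction in Section 4.3 of Kurbucz (2026c).

**Table 1.** Intermediate statements in three derivations of $\mathbb E[a_hR]=C_h\tau$.

| Route | Preparation | Evaluation of the moment |
|---|---|---|
| Original proof | $\mathbb E[g\mid X]=r$; then $m=\mu+\tau^\top r$; then $R=\tau^\top(g-r)+\varepsilon$, with $\varepsilon$ the structural error | $\mathbb E[a_h\varepsilon]=0$ and $\mathbb E[a_h(g-r)^\top]=C_h$ |
| Observed-data regression | $\mathbb E[Y\mid p,X]=\mu+\tau^\top p$; then $m=\mu+\tau^\top r$; then $\mathbb E[R\mid p,X]=\tau^\top a$ | condition $a_hR$ on $(p,X)$ |
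| This paper | none | the two equalities in (1) |

Both earlier routes solve for $m$. The present one does not, which is why it tolerates $\bar m\neq m$.

**Remark 1** (The decomposition is not used implicitly). Suppose calibration holds only up to a shift, $\mathbb E[g\mid p,X]=p+\eta(X)$, with $\tau^\top\eta(X)$ not almost surely zero. Then $R-\tau^\top(g-r(X))$ has conditional mean $-\tau^\top\eta(X)$ given $(G,p,X)$, so the residual decomposition is false. The proof in Section S1 applies unchanged, because $\eta(X)$ drops out of a covariance given $X$.

### 3.3 Departures from the model

Since (1) is linear and holds conditionally on $X$, it also accommodates heterogeneous effects, miscalibration and a direct effect of the score.

**Corollary 2** (General limit). *In Theorem 1, replace Assumptions 1 and 2 by*
$$
\mathbb E[Y\mid G,p,X]=\mu(X)+\tau(X)^\top g+d(p,X),\qquad \mathbb E[g\mid p,X]=p+\eta(p,X),
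$$
*with $\tau(X)$ and $d(p,X)$ integrable. Then*
$$
\hat\tau_h\xrightarrow{p}D_h^{-1}\,\mathbb E\bigl[\operatorname{Cov}(h,p+\eta\mid X)\,\tau(X)+\operatorname{Cov}(h,d\mid X)\bigr].
$$

The case $h=p$ contains four formulas that Kurbucz (2026c) derives separately. These are the identification formula (Theorem 1 there), the miscalibration bias (Proposition 11(a)), the direct-channel bias (Section 9), and the matrix-weighted estimand in that paper's supplement.

## 4 Coverage under a Fixed Bias

For a fixed contrast $v\in\mathbb R^K$, the analyst reports the Wald interval
$$
\mathrm{CI}=v^\top\hat\tau_h\pm z_{1-\alpha/2}\,\hat s,\qquad
\hat s^2=n^{-1}\,v^\top\widehat D_h^{-1}\,\mathbb E_n[\hat e^2\hat a_h\hat a_h^\top]\,\widehat D_h^{-1}v,
$$
where $\hat e=\hat R-\hat a_h^\top\hat\tau_h$.

**Proposition 3** (Vanishing coverage). *Under the conditions of Theorem 1, if $v^\top(\mathcal A_h-I)\tau\ne0$, then $\mathbb P(v^\top\tau\in\mathrm{CI})\to0$.*

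Kurbucz (2026c, Proposition 10) obtains this conclusion from asymptotic normality and consistency of the sandwich, under fourth moments and nuisance rates. The proof in Section S4 needs none of these. It shows directly that the interval shrinks to the point $v^\top\mathcal A_h\tau$.

## 5 Discussion

The coarsening theorem depends on two properties of the label residual: it is a bounded function of $(p,X)$, and it has mean zero given $X$. The first lets each modeling assumption be applied inside a covariance. The second removes every function of the controls.

The original proof was already short, so the saving is modest in absolute terms. It consists of the supporting lemma and all calculation of the outcome residual. In addition, the convergence step is now proved, under weaker moment and first-stage conditions. The local-bias coverage formula in Proposition 10 of Kurbucz (2026c) is a separate result that does require a central limit theorem, and we claim no simplification of it.

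## References

Aigner, D. J. (1973). Regression with a binary independent variable subject to errors of observation. *Journal of Econometrics*, 1:49–60.

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica*, 66:249–288.

Berkson, J. (1950). Are there two regressions? *Journal of the American Statistical Association*, 45:164–180.

Carroll, R. J., Ruppert, D., Stefanski, L. A., and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models: A Modern Perspective*, 2nd edition. Chapman & Hall/CRC.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. *Supplement to the Journal of the Royal Statistical Society*, 5:171–176.

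Elzayn, H., Black, E., Vossler, P., Jo, N., Goldin, J., and Ho, D. E. (2023). Estimating and implementing conventional fairness metrics with probabilistic protected features. arXiv:2310.01679.

Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica*, 1:387–401.

Kurbucz, M. T. (2026a). Identification of latent group effects under conditional calibration. arXiv:2604.08798.

Kurbucz, M. T. (2026b). When to trust confidence thresholding: Calibration diagnostics for pseudo-labelled regression. arXiv:2605.12780.

Kurbucz, M. T. (2026c). Coarsening latent-class probabilities: Directional distortion and coverage loss. arXiv:2608.11784.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica*, 56:931–954.

Theil, H. (1957). Specification errors and the estimation of economic relationships. *Review of the International Statistical Institute*, 25:41–51.

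Xin, X., Hooker, G., and Huang, F. (2026). How proxy race distorts regression-based fairness audits. arXiv:2603.17106.

---

# Supplement to "The Coarsening Operator: A Short Proof by Conditional Covariance"

Identities between conditional expectations hold almost surely.

## S1 Proof of Theorem 1 (coarsening operator)

*The moment.* Since $\mathbb E[a_h\mid X]=0$, any integrable $V$ has $\operatorname{Cov}(h,V\mid X)=\mathbb E[a_hV^\top\mid X]$, and adding an integrable function of $X$ to $V$ does not change this quantity. Nor does replacing $V$ by $\mathbb E[V\mid G,p,X]$ or by $\mathbb E[V\mid p,X]$, by the tower property, because $a_h$ is a bounded function of $(p,X)$. Assumptions 1 and 2 therefore give, in turn,
$$
\operatorname{Cov}(h,Y\mid X)=\operatorname{Cov}(h,g\mid X)\,\tau=\operatorname{Cov}(h,p\mid X)\,\tau .
$$
Taking expectations of the two ends gives $\mathbb E[a_h(Y-\bar m(X))]=C_h\tau$.

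*The limit.* Let $Z=(a_h^\top,\,Y-\bar m(X))^\top$ and $\hat Z=(\hat a_h^\top,\hat R)^\top$. Assumptions 3 and 4 give $\|Z\|_n=O_P(1)$ and $\delta_n:=\|\hat Z-Z\|_n\xrightarrow{p}0$. By Cauchy–Schwarz,
$$
\bigl|\mathbb E_n[\hat Z\hat Z^\top]-\mathbb E_n[ZZ^\top]\bigr|\le2\delta_n\|Z\|_n+\delta_n^2\xrightarrow{p}0,
$$
so $\mathbb E_n[\hat Z\hat Z^\top]\xrightarrow{p}\mathbb E[ZZ^\top]$ by the law of large numbers. Reading off blocks, $\widehat D_h\xrightarrow{p}D_h$ and $\mathbb E_n[\hat a_h\hat R]\xrightarrow{p}C_h\tau$. Since $D_h$ is invertible, (2) holds with probability tending to one, and $\hat\tau_h\xrightarrow{p}D_h^{-1}C_h\tau$. $\square$

## S2 Verification of Assumption 4 under cross-fitting

Split the sample, independently of the data, into a fixed number of folds. Let $f$ be $r_h$ or $\bar m$, and let $\hat f$ be fitted outside a fold $I$. Suppose that $\rho_n=\int|\hat f-f|^2\,d\mathbb P_X\xrightarrow{p}0$.

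Given the training data, $S_n=n^{-1}\sum_{i\in I}|\hat f(X_i)-f(X_i)|^2$ has mean at most $\rho_n$. For every $t>0$, the conditional Markov inequality and bounded convergence give
$$
\mathbb P(S_n>t)\le\mathbb E[\min(1,\rho_n/t)]\to0 .
$$
Summing over the folds yields $\|\hat f-f\|_n\xrightarrow{p}0$. $\square$

## S3 Proof of Corollary 2 (general limit)

The function $\eta$ is bounded, and $\mu(X)$ is integrable because every other term in the structural mean is. The two substitutions of Section S1 now read
$$
\begin{aligned}
\operatorname{Cov}(h,Y\mid X)&=\operatorname{Cov}(h,g\mid X)\,\tau(X)+\operatorname{Cov}(h,d\mid X)\\
&=\operatorname{Cov}(h,p+\eta\mid X)\,\tau(X)+\operatorname{Cov}(h,d\mid X).
\end{aligned}
$$
The convergence of the Gram matrix in Section S1 uses only Assumptions 3 and 4. It gives $\hat\tau_h\xrightarrow{p}D_h^{-1}\mathbb E[\operatorname{Cov}(h,Y\mid X)]$, and the claim follows. $\square$

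## S4 Proof of Proposition 3 (vanishing coverage)

Work on the event that $\widehat D_h$ is invertible, whose probability tends to one. By Cauchy–Schwarz,
$$
\hat s\;\le\;|\widehat D_h^{-1}v|\cdot\|\hat e\|_n\cdot n^{-1/2}\max_{i\le n}|\hat a_{h,i}| .
$$
The first factor is $O_P(1)$ by Section S1. So is the second, since a least-squares residual satisfies $\|\hat e\|_n\le\|\hat R\|_n$. Both $h$ and $r_h(X)$ lie in $\Delta_K$, so $|a_h|\le\sqrt2$. Hence
$$
n^{-1/2}\max_{i\le n}|\hat a_{h,i}|\le\sqrt{2/n}+\|\hat r_h-r_h\|_n\xrightarrow{p}0 .
$$
Thus $\hat s\xrightarrow{p}0$. By Theorem 1, both endpoints of $\mathrm{CI}$ converge in probability to $v^\top\mathcal A_h\tau$, which differs from $v^\top\tau$. $\square$
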